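# SEMIDEFINITE MODELS OF STOCHASTIC OPTIMIZATION PROBLEMS WITH INFORMATION ON JOINT MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how large a semidefinite program must be to describe, with accuracy $\varepsilon$, the joint moments up to order $k$ of all distributions on a fixed full-dimensional polytope in $R^m$. Size means the number of variables plus the matrix order. For $k\le3$, size $O(\log^m(1/\varepsilon))$ suffices. This applies to the completely positive cone of any fixed order and, under a regularity condition, to minimax stochastic programs whose cost is a maximum of cubics depending affinely on the decision. For $k\ge4$, the least size lies between constant multiples of $\varepsilon^{-m/4+8m^{2/3}}$ and $\varepsilon^{-m/4}$, so its exponent is asymptotic to $m/4$ for large $m$. It is at least a positive power of $1/\varepsilon$ whenever $m\ge37$.

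## 1. INTRODUCTION

When the distribution $H$ of a random vector $y\in Y\subset R^m$ is only partly known, a decision $x\in X$ may be chosen by minimizing

$$T(x)=\max_{H\in K}\int_Y v(x,y)\,dH(y). \tag{1}$$

Here $K$ consists of the probability distributions satisfying

$$\int_Y q^i\,dH\le0\quad(1\le i\le l'),\qquad \int_Y q^i\,dH=0\quad(l'<i\le l). \tag{2}$$

We treat the case of joint moments, in which the $q^i$ are polynomials of degree at most $k$.

Ermoliev, Gaivoronski and Nedeva [1] approached (1) by column generation and random search. They did so because only special cases were known to reduce to ordinary convex programs, and a net in $Y$ needs very many points. This leaves a basic question: when can (1) be replaced by one small convex program, written down in advance?

The question is governed by the moment set

$$M_k=\operatorname{co}\{z(y):y\in Y\},\qquad z(y)=(y^\tau)_{1\le|\tau|\le k}.$$

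A *model* is a set

$$S=\{\pi(\zeta):\zeta\in R^d,\ \mathcal A(\zeta)\succeq0\}, \tag{3}$$

where $\pi$ and $\mathcal A$ are affine and $\mathcal A(\zeta)$ is a symmetric matrix of order $r$. Its *size* is $d+r$. It has *accuracy* $\varepsilon$ if its Hausdorff distance from $M_k$ is at most $\varepsilon$. Let $s_k(\varepsilon)$ be the least size of such a model.

Exact models exist for an interval, and for $k=2$ on an ellipsoid [2–4]. Second moments on polyhedral supports lead to the completely positive cone [5], which has no exact model from order five on [6]. Nor is there one for $k\ge4$ on a full-dimensional polytope with $m\ge4$ [7].

The known error estimates for sum-of-squares hierarchies give models whose size is a power of $1/\varepsilon$ [8–10]. The lower bounds of [11,12] apply to arbitrary models, but let the dimension grow. On the other hand, an approximate description can be far smaller than a net suggests: a disc has a polyhedral one of size $O(\log(1/\varepsilon))$ [13].

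We prove that, for a full-dimensional polytope $Y$ and $0<\varepsilon\le1/2$,

$$s_k(\varepsilon)\le C\log^m(1/\varepsilon)\qquad(k\le3), \tag{4}$$

$$c\,\varepsilon^{-m/4+8m^{2/3}}\le s_k(\varepsilon)\le C\varepsilon^{-m/4}\qquad(k\ge4). \tag{5}$$

The lower estimate in (5) is informative for large $m$. A version of it gives a positive power of $1/\varepsilon$ for every $m\ge37$. In these dimensions, therefore, models of polylogarithmic size exist if and only if $k\le3$.

Throughout, $c$ and $C$ are positive constants independent of the accuracy and of the model. They may depend on $Y$, $m$ and $k$, and we do not try to make them practical.

Sections 2 and 3 construct the models, and Section 4 applies them to (1). Sections 5 and 6 prove the lower bound.

## 2. DISTRIBUTIONS WITH GIVEN MOMENTS UP TO THIRD ORDER

Put $\Omega=[-1,1]^m$. Let $\mathcal L$ be the cone of linear functionals $\Lambda$ on polynomials of degree at most three in $w\in R^m$ such that

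$$\Lambda\big((1\pm w_i)\ell^2\big)\ge0\qquad\text{for all } i \text{ and all affine functions }\ell. \tag{6}$$

These are $2m$ matrix inequalities of order $m+1$. Every nonnegative measure on $\Omega$ satisfies them. The converse holds exactly, provided the cube is enlarged by a fixed factor.

**Theorem 1.** *There is a number $R=R(m)$ such that every $\Lambda\in\mathcal L$ is integration against a finitely supported nonnegative measure on $R\Omega$.*

**Proof**

1\. By (6), $|\Lambda(w_i\ell^2)|\le\Lambda(\ell^2)$. Polarization gives

$$\Lambda(w_i\ell\ell')^2\le\Lambda(\ell^2)\Lambda(\ell'^2). \tag{7}$$

If $\Lambda(1)=0$, then (7) shows that $\Lambda$ vanishes in degrees at most two, and hence in degree three. So assume $\Lambda(1)=1$. The mean $\Lambda(w)$ then lies in $\Omega$.

Choose orthonormal coordinates $\omega_i$ centred at the mean such that
$$\Lambda(\omega_i\omega_j)=\sigma_i^2\delta_{ij},\qquad \sigma_1\ge\dots\ge\sigma_m\ge0.$$
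With $K_0=2\sqrt m$, inequality (7) yields
$$\Lambda(\omega_i\ell\ell')^2\le K_0^2\,\Lambda(\ell^2)\Lambda(\ell'^2).$$
Hence $\sigma_i\le K_0$ and $|\Lambda(\omega_i\omega_j\omega_h)|\le K_0\sigma_j\sigma_h$.

All moments involving a coordinate with $\sigma_i=0$ vanish, so we set such coordinates to zero. If none remain, a point mass represents $\Lambda$. Otherwise put $\xi_i=\omega_i/\sigma_i$ for the $m'$ remaining coordinates. We need a distribution of $\xi$ with mean zero, covariance $I$, and prescribed third moments $\tau_{ijh}$, which satisfy
$$|\tau_{ijh}|\le K_0/\sigma_i\qquad(i\le j\le h).$$

2\. The measure $\delta_z+2\delta_{-z/2}$ has zero first moments and third-moment tensor $\frac34z^{\otimes3}$. For $|z|\le1$, these tensors generate all symmetric tensors as a convex cone. So there is an absolute constant $c_0\ge1$ such that, for each triple $i\le j\le h$ and each sign, some finitely supported nonnegative measure has the following properties:

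- its mass is at most $c_0$, and it is supported on the unit ball in the coordinates $i,j,h$;
- its first moments vanish;
- its moment of $\xi_i\xi_j\xi_h$ is $\pm1$, and its other third moments vanish.

Set $R_0=2c_0m^3K_0$. Choose the sign of $\tau_{ijh}$, dilate the measure by $R_0/\sigma_i$, and multiply it by $|\tau_{ijh}|(\sigma_i/R_0)^3$. The selected moment becomes $\tau_{ijh}$. The mass and the norm of the second-moment matrix are both at most $c_0K_0/R_0=1/(2m^3)$. Since $\sigma_i\ge\sigma_j\ge\sigma_h$, the support lies in $|\omega|\le R_0$.

3\. Add these measures over all triples. The sum has the required first and third moments. Its mass is $1-\alpha$ with $\alpha\ge1/2$, and its second-moment matrix $E$ satisfies $0\preceq E\preceq I/2$.

Write $I-E=\sum_j\lambda_je_je_j^T$ with orthonormal $e_j$. Add mass $\alpha/(2m')$ at each of the points $\pm(m'\lambda_j/\alpha)^{1/2}e_j$. This corrects the mass and the second moments without changing the odd moments. The new points satisfy $|\omega|\le K_0\sqrt{2m}\le R_0$. Thus $R=R_0+1$ suffices. ∎

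## 3. CONSTRUCTION OF MODELS

We apply Theorem 1 on cells that become thinner geometrically towards the faces of $Y$, as in an anisotropic Whitney decomposition. For $k=2$, the idea of combining semidefinite descriptions of pieces is known: Deng, Fang, Jin and Xing [14] use adaptive coverings by ellipsoids and the descriptions of [3].

**Theorem 2.** *Assume that $Y$ is a finite union of simplices in $R^m$. Then*

*1. For $k\le3$ there are models $S_1\subset S_2\subset\dots$ such that $S_L$ has size at most $CL^m$ and accuracy $Ce^{-cL}$. Their union is exactly $M_k$.*

*2. For every $k$ and $0<\varepsilon\le1$, we have $s_k(\varepsilon)\le C\varepsilon^{-m/4}$.*

**Proof**

1\. Put $\beta=1/(mR)$ and $G_L=\{0\}\cup\{(1+\beta)^{-j}:0\le j\le L\}$. Consider one of the simplices, with vertices $b_0,\dots,b_m$ (repetitions are allowed). For each choice of the distinguished vertex $b_0$, and each $a\in G_L^m$ with $\sum a_i\le m/(m+1)$, define
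$$\varphi(w)=b_0+\sum_{i=1}^m a_i(1+\beta w_i)(b_i-b_0).$$
Let $\Phi_L$ be the collection of these maps for all the simplices. It has at most $CL^m$ members.

For $w\in R\Omega$, the coefficients $a_i(1+\beta w_i)$ are nonnegative and their sum is at most one. Therefore
$$\varphi(R\Omega)\subset Y. \tag{8}$$

Put $Y_L=\bigcup_{\varphi\in\Phi_L}\varphi(\Omega)$. Let $y\in Y$ have barycentric coordinates $\lambda_i$, numbered so that $\lambda_0$ is the largest. For $i\ge1$, round $\lambda_i$ down to $a_i\in G_L$. Either $a_i\le\lambda_i\le(1+\beta)a_i$, or $a_i=0$ and $\lambda_i<(1+\beta)^{-L}$. Consequently
$$\operatorname{dist}(y,Y_L)\le Ce^{-cL},\qquad\text{and } y\in Y_L\text{ for all large }L. \tag{9}$$

2\. For $k\le3$, define
$$S_L=\Big\{\sum_{\varphi\in\Phi_L}\Lambda_\varphi(z\circ\varphi):\ \Lambda_\varphi\in\mathcal L,\ \sum_\varphi\Lambda_\varphi(1)=1\Big\}. \tag{10}$$
Theorem 1 and (8) give $\operatorname{co}z(Y_L)\subset S_L\subset M_k$. The first assertion now follows from (9).

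3\. For general $k$, parametrize each simplex by the map $\psi$ with barycentric coordinates
$$\lambda_i=\sin^2t_i\prod_{j<i}\cos^2t_j\quad(1\le i\le m),\qquad \lambda_0=\prod_j\cos^2t_j.$$
It sends both $R^m$ and $[0,\pi/2]^m$ onto the simplex. Cover the latter cube by $O(\delta^{-m})$ cells $t+\delta\Omega$.

In (10), use these cells and replace $z\circ\varphi$ by the cubic Taylor polynomial of $w\mapsto z(\psi(t+\delta w))$. The Taylor error on $R\Omega$ is $O(\delta^4)$. By Theorem 1, the resulting model has accuracy $O(\delta^4)$. Take $\delta=c\varepsilon^{1/4}$. ∎

**Example.** For a simplex with $n$ vertices, $M_2$ is affinely equivalent to the set of completely positive $n\times n$ matrices whose entries sum to one. This set therefore has inner semidefinite approximations of accuracy $\varepsilon$ and size $O(\log^{n-1}(1/\varepsilon))$. Every one of its matrices, including those on the boundary, is reached at a finite level.

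**Remark 1.** Fourth-order accuracy is familiar from the Fefferman–Phong decomposition [15], and Zhao and Gan [10] obtain fourth-root degree bounds for trigonometric sums of squares. We do not claim the upper exponent in part 2 as new. Section 6 shows that it is asymptotically optimal among all models.

## 4. DUALITY AND THE MINIMAX PROBLEM

We use the following standard form of semidefinite duality. If $\mathcal A(\zeta)\succ0$ for some $\zeta$, then every affine function that is nonnegative on $\{\mathcal A\succeq0\}$ has the form
$$\operatorname{tr}B\mathcal A(\zeta)+b,\qquad B\succeq0,\ b\ge0. \tag{11}$$

Lebesgue measure on $\Omega$ satisfies (6) strictly. Hence the dual cone $\mathcal L^*$ consists of the polynomials
$$\sum_i\big[(1+w_i)s_i^+(w)+(1-w_i)s_i^-(w)\big],$$
where the $s_i^\pm$ are sums of squares of affine functions. These polynomials are nonnegative on $\Omega$. By Theorem 1, they include every cubic that is nonnegative on $R\Omega$.

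Suppose that $v=\max_{j\le N}v_j$, and put $U=\{u\in R^l:u_i\ge0\text{ for }i\le l'\}$. Consider the problem
$$\min\Big\{\gamma:\ x\in X,\ u\in U,\ \big(\gamma+\langle u,q\rangle-v_j(x,\cdot)\big)\circ\varphi\in\mathcal L^*\ \ (j\le N,\ \varphi\in\Phi_L)\Big\}. \tag{12}$$
Under the assumptions below, this is a semidefinite program with $O(NL^m)$ blocks of order $m+1$.

**Theorem 3.** *Assume that*

*1. $Y$ is a finite union of simplices and $X$ is a nonempty polytope.*

*2. The $v_j$ are affine in $x$, and the $v_j$ and $q^i$ are polynomials of degree at most three in $y$.*

*3. For some $\sigma>0$, we have $\min_{y\in Y}\langle u,q(y)\rangle\le-\sigma|u|$ for all $u\in U$.*

*Then, with $T^*=\min_XT$:*

*1. For $L\ge C$, problem (12) has a solution, and every solution satisfies*
$$\gamma_L\le T^*\le T(x_L)\le\gamma_L+Ce^{-cL}.$$
*The constants depend only on $Y$, $\sigma$, and a bound for the coefficient vectors of $q$ and of $v_j(x,\cdot)$, $x\in X$.*

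*2. $\gamma_L=T^*$ from some level on. This level may depend on the instance.*

Assumption 3 holds for strictly feasible inequalities, and for prescribed moments in the interior of the moment set.

**Proof**

1\. The minimax theorem gives the duality relation of [1],
$$T(x)=\min_{u\in U}\max_{y\in Y}\,[v(x,y)-\langle u,q(y)\rangle].$$
Assumption 3 ensures that the minimum is finite and attained. By (8), any $(x,u,\gamma)$ with $\gamma+\langle u,q\rangle\ge v(x,\cdot)$ on $Y$ is feasible in (12). Thus (12) has a feasible point with $\gamma=T^*$.

Conversely, a feasible point of (12) satisfies this inequality on $Y_L$. By (9),
$$\gamma+\langle u,q(y)\rangle-v(x,y)\ge-Ce^{-cL}(1+|u|)\qquad(y\in Y). \tag{13}$$
Suppose that $\gamma\le T^*$ and $L\ge C$. Evaluating (13) at a minimizer of $\langle u,q\rangle$ gives $|u|\le C$ and $\gamma\ge-C$. Since $\mathcal L^*$ is closed, the minimum in (12) is attained. Integrating (13) against any $H\in K$ gives $T(x)\le\gamma+Ce^{-cL}$.

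2\. Consider distributions of the pair $(j,y)$ that satisfy (2). The expected coefficients of $v_j(\cdot,y)$ and the expectation of $q$ range over a finite-dimensional compact convex set. The minimax theorem and Carathéodory's theorem therefore give such a distribution, with finite support, for which $E\,v_j(x,y)\ge T^*$ for all $x\in X$.

For large $L$, its atoms lie in $Y_L$. Averaging the inequalities implied by (12) at these atoms gives $\gamma\ge T^*$. ∎

## 5. ELIMINATION OF AUXILIARY VARIABLES

By a *matrix form* on $R^p$ we mean a symmetric matrix $Q(w)$ of homogeneous quartics with $Q(w)\succeq0$ for all $w$. It has *accuracy* $\kappa$ if, for every quartic form $g$ with $0\le g\le|w|^4$, there is $B\succeq0$ such that
$$|\operatorname{tr}BQ(w)-g(w)|\le\kappa|w|^4\qquad(w\in R^p).$$

We show that an arbitrary model of fourth moments produces an accurate matrix form in fewer variables. The first step is the usual passage from a lift to a factorization [16]. The smoothing effect of integration over planes, used next, is classical [17]. It takes the place of the generic smoothness in Scheiderer's argument [7].

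**Theorem 4.** *Assume that*

*1. $Y$ is compact with nonempty interior, and $k\ge4$.*

*2. $M_k$ has a model (3) of accuracy $\varepsilon\in(0,1]$.*

*3. The integers $p\ge1$ and $J\ge5$ satisfy $2J<m-2p$.*

*Then there is a matrix form on $R^p$ of order at most $r+1$ and accuracy $C\eta^{1/3}$, where*
$$\eta=\varepsilon^{1-4/J}(d+1)^{2/J}.$$

**Proof**

The zero form has accuracy one, so assume $\eta\le1$. Put $D=d+1$. By projection we may take $k=4$. After an affine change of variables, which changes errors only by a constant factor, $Y$ contains
$$V=\{(t,w)\in R^{m-p}\times R^p:\ |t|\le1,\ |w|\le2\}.$$

1\. Restrict $\mathcal A$ to the affine hull of its feasible set and remove its common kernel. It is then strictly feasible. Choose a Borel map $\zeta(y)$, taking finitely many feasible values, with $|\pi(\zeta(y))-z(y)|\le C\varepsilon$. Put $A(y)=\mathcal A(\zeta(y))\oplus1$.

Let $f\ge0$ be a polynomial of degree at most four with coefficients bounded by a constant. The corresponding affine function of the moments, increased by $C\varepsilon$, is nonnegative on the model. By (11), there is $B\succeq0$ such that
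$$\operatorname{tr}BA(y)=f(y)+O(\varepsilon)\qquad(y\in V). \tag{14}$$

The entries of $A$ lie in a real space $\mathcal H\subset L^2(V)$ of dimension at most $D$. Restricting to the range of $\int_VA$ and applying a congruence, we may assume $\int_VA=I$. This preserves $\mathcal H$, and preserves (14) almost everywhere. In particular,
$$\operatorname{tr}BA(y)\le C,\qquad\operatorname{tr}B\le C. \tag{15}$$

2\. Extend $A$ and the functions in $\mathcal H$ by zero outside $V$. Let $h_i$ be an orthonormal basis of $\mathcal H$, and put $\Psi=(\sum_i|\hat h_i|^2)^{1/2}$, where the hat denotes the Fourier transform. The Cauchy–Schwarz inequality, Bessel's inequality and Plancherel's identity give
$$|\hat h|\le\Psi\|h\|_2\quad(h\in\mathcal H),\qquad\Psi\le C,\qquad\int\Psi^2\le CD.$$

Draw a $p\times(m-p)$ matrix $\theta$ uniformly from the Frobenius unit ball. For $\xi\ne0$, the density of $\theta^T\xi$ is at most $C|\xi|^{p-m}$. Hence we can fix $\theta$ with
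$$\int|\xi|^{m-p}\,\Psi(-\theta^T\xi,\xi)^2\,d\xi\le CD.$$
Since $2J-(m-p)<-p$, the Cauchy–Schwarz inequality gives
$$\int(1+|\xi|)^J\,\Psi(-\theta^T\xi,\xi)\,d\xi\le C\sqrt D. \tag{16}$$

Let $P(w)$ be the average of $A(t,w+\theta t)$ over $|t|\le1$. Its Fourier transform is a constant multiple of $\hat A(-\theta^T\xi,\xi)$, which is integrable by (16). After a change on a null set, $P$ is continuous and positive semidefinite, and
$$P(w)=\int\big[E_1(\xi)\cos\langle\xi,w\rangle+E_2(\xi)\sin\langle\xi,w\rangle\big]\,d\xi.$$
The real symmetric matrices $E_1,E_2$ are constant multiples of the real and imaginary parts of $\hat A(-\theta^T\xi,\xi)$.

Given a quartic form $g$ with $0\le g\le|w|^4$, apply (14) to $f(t,w)=g(w-\theta t)$. This gives
$$\operatorname{tr}BP(w)=g(w)+O(\varepsilon)\qquad(|w|\le1). \tag{17}$$

3\. We next bound the Taylor remainder of $P$ in the semidefinite order. Write $|E|=(E^2)^{1/2}$. Fix $\xi$ and $i$, and let $\Sigma$ be the matrix sign of $E_i(\xi)$. The function $h(y)=\operatorname{tr}B\Sigma A(y)$ belongs to $\mathcal H$, and
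$$h(y)^2\le\operatorname{tr}BA(y)\cdot\operatorname{tr}\Sigma B\Sigma A(y).$$
By (15), $\|h\|_2^2\le C\operatorname{tr}\Sigma B\Sigma\le C$. It follows that
$$\operatorname{tr}B|E_i(\xi)|=\operatorname{tr}B\Sigma E_i(\xi)\le C\,\Psi(-\theta^T\xi,\xi).$$

The matrix $W=\int|\xi|^J(|E_1|+|E_2|)\,d\xi$ does not depend on $g$. By (16), $\operatorname{tr}BW\le C\sqrt D$. Let $P_0$ be the Taylor polynomial of $P$ at zero of degree $J-1$. The scalar remainder bounds for sine and cosine give
$$-|w|^JW\preceq P(w)-P_0(w)\preceq|w|^JW.$$

Set $\rho=(\varepsilon/\sqrt D)^{1/J}$, so that $\eta=\varepsilon/\rho^4$, and define
$$P_1(w)=\rho^{-4}\big[P_0(\rho w)+\rho^JW\big].$$
This is a polynomial matrix of degree less than $J$. Using (17), we obtain
$$P_1(w)\succeq0,\qquad\operatorname{tr}BP_1(w)=g(w)+O(\eta)\qquad(|w|\le1). \tag{18}$$

4\. Let $P^{(j)}$ be the homogeneous parts of $P_1$, and put $G=\int_{|w|\le1}P_1$. Equivalence of norms, applied to the scalar polynomials $e^TP_1e$, gives $\pm P^{(j)}(w)\preceq CG$ on the unit ball. Applied to (18), it gives
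$$\operatorname{tr}BP^{(4)}=g+O(\eta),\qquad \operatorname{tr}BP^{(j)}=O(\eta)\quad(j\ne4).$$
Also $\operatorname{tr}BG\le C$.

Put $\lambda=\eta^{1/6}$ and
$$Q(w)=P^{(4)}(w)+\lambda^{-2}|w|^2P^{(2)}(w)+|w|^4\big(\lambda^{-4}P^{(0)}+C\lambda^2G\big).$$
If the last constant is large enough, then for $|w|=1$
$$Q(w)\succeq\tfrac12\lambda^{-4}\big[P_1(\lambda w)+P_1(-\lambda w)\big]\succeq0.$$
On the same sphere, $\operatorname{tr}BQ-g=O(\eta\lambda^{-4}+\lambda^2)=O(\eta^{1/3})$. ∎

## 6. LOWER BOUNDS

To recover the exponent $m/4$ from Theorem 4, we need a lower bound for matrix forms whose exponent grows faster than linearly in $p$. We obtain it by placing about $(p/12)^2$ independent shifts of the Choi–Lam quartic [18] inside one nonnegative form. The final count uses successive projections, as in lower bounds for quantum encodings [19]. The letters $x,u,v$ now denote coordinates.

**Theorem 5.** *Let $p=12\nu+1$, where $\nu\ge1$ is an integer. Every matrix form on $R^p$ of accuracy $\kappa>0$ has order at least $c\kappa^{-\nu^2/8}$, where $c$ depends only on $\nu$.*

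**Proof**

We may assume that $\kappa$ is small.

1\. Use coordinates $w=(w_0,X)\in R^7$, where $X=(u,v,s,x_1,x_2,x_3)$, and put $o=(1,0)$. For $a\in[0,1]$, let $\ell=v-as$ and define
$$G_a(X)=(u^2-\ell^2)^2+\sum_{i<j}x_i^2x_j^2-4\ell x_1x_2x_3+u^2|x|^2,$$
$$F_a(w)=w_0^4+w_0^2\chi(X)+G_a(X),\qquad\chi(X)=4v^2+4s^2-2u^2.$$

These forms are nonnegative. To see this, put $\alpha=w_0^2-u^2+\ell^2$ and $\mu=|x_1x_2x_3|^{1/3}$. Since $\ell^2\le2v^2+2s^2$, the arithmetic–geometric mean inequality gives
$$F_a\ge\alpha^2+3\mu^4-4|\ell|\mu^3+3u^2\mu^2.$$
Now $4|\ell|\mu^3\le2\ell^2\mu^2+2\mu^4$ and $\ell^2\le\alpha+u^2$. Hence $F_a\ge(\alpha-\mu^2)^2$.

2\. We claim that, for $a\ne b$ and any quartic form $h$,
$$h^2\le(F_a+\kappa|w|^4)(F_b+\kappa|w|^4)\quad\Longrightarrow\quad|h(o)|\le C\sqrt\kappa\,|a-b|^{-4}. \tag{19}$$

First set $w_0=u=0$, $s=1$ and $v=a+\ell$. In the coordinates $(\ell,x)$, the polynomial $F_a$ vanishes on seven lines through zero. Their directions are $(0,e_i)$ and $(1,\sigma)$, where $\sigma\in\{\pm1\}^3$ and $\sigma_1\sigma_2\sigma_3=1$.

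On bounded parts of these lines, $h=O(\sqrt\kappa)$. So each homogeneous part $h_j(\ell,x)$ of $h$ is $O(\sqrt\kappa)$ at the seven direction vectors. Averaging over the four vectors $\sigma$ gives
$$h_j(1,0)=\tfrac14\sum_\sigma h_j(1,\sigma)\quad(j=0,1),\qquad h_2(1,0)=\tfrac14\sum_\sigma h_2(1,\sigma)-\sum_ih_2(0,e_i).$$

Thus, for $x=0$, the resulting quartic in $v$ and its first two derivatives are $O(\sqrt\kappa)$ at $a$. The same holds at $b$. Its leading coefficient is the divided difference at $a,a,a,b,b$. The coefficient of $v^4$ in $h$ is therefore $O(\sqrt\kappa\,|a-b|^{-4})$.

On the coordinate plane $(u,v)$, both $F_a$ and $F_b$ equal $(u^2-v^2)^2$. For $v=1$, the polynomial $h$ is $O(\kappa)$ at $u=\pm1$ and at $u=\pm1+\sqrt\kappa$. Its coefficients are bounded, so its derivatives at $u=\pm1$ are $O(\sqrt\kappa)$. It therefore differs coefficientwise by $O(\sqrt\kappa)$ from a multiple of $(u^2-1)^2$. Hence the coefficients of $u^4$ and $v^4$ in $h$ differ by $O(\sqrt\kappa)$.

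On the plane $(w_0,u)$, both forms equal $(w_0^2-u^2)^2$. The same argument compares the coefficients of $w_0^4$ and $u^4$, and proves (19).

3\. Write a point of $R^p$ as $(w_0,X_1,\dots,X_\nu,X'_1,\dots,X'_\nu)$, with blocks in $R^6$. Let $\|X\|$ be the Euclidean norm of all the blocks together. Let $\iota_{ij}:R^7\to R^p$ keep $w_0$, put $X_i=X'_j=X$, and set the other blocks to zero.

For each array $\mathbf a=(a_{ij})\in[0,1]^{\nu\times\nu}$, we construct a quartic form $g_{\mathbf a}$ with
$$0\le g_{\mathbf a}\le C|w|^4,\qquad g_{\mathbf a}\circ\iota_{ij}=F_{a_{ij}}\quad\text{for all }i,j. \tag{20}$$
Let $G_a[\cdot,\cdot,\cdot,\cdot]$ be the symmetric multilinear form of $G_a$. Set $g_{\mathbf a}=g^0+C_1g^1$, where
$$g^0=w_0^4+\tfrac12w_0^2\sum_i\big[\chi(X_i)+\chi(X_i')\big]+\sum_{i,j}G_{a_{ij}}[X_i,X_i,X_j',X_j'],$$
$$g^1=\sum_{i<j}\big(|X_i|^2|X_j|^2+|X_i'|^2|X_j'|^2\big)+\|X\|^2\Big|\sum_iX_i-\sum_jX_j'\Big|^2.$$
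Only nonnegativity needs proof.

Choose $i$ and $j$ maximizing $|X_i|$ and $|X'_j|$, and put
$$\delta^2=|X_i-X'_j|^2+\sum_{h\ne i}|X_h|^2+\sum_{h\ne j}|X'_h|^2.$$
Then $g^1\ge c\|X\|^2\delta^2$. To check this, normalize $\|X\|=1$ and assume by symmetry that $|X_i|\ge|X'_j|$, so that $|X_i|\ge c$. It suffices to treat small $g^1$. The other blocks $X_h$ are then $O(\sqrt{g^1})$, and the last term of $g^1$ forces $|X'_j|\ge c$. Consequently the other blocks $X'_h$, and then $X_i-X'_j$, are also $O(\sqrt{g^1})$.

Expand $g^0$ about the midpoint of $X_i$ and $X'_j$. The first-order terms cancel, leaving
$$g^0=F_{a_{ij}}\big(w_0,\tfrac12(X_i+X'_j)\big)+O\big((w_0^2+\|X\|^2)\delta^2\big).$$
If $w_0^2\ge C\|X\|^2$ with $C$ large, the term $w_0^4$ makes $g^0$ nonnegative. Otherwise $g^0\ge-Cg^1$. A sufficiently large $C_1$ gives (20).

4\. Let $Q$ have accuracy $\kappa$ and order $r_0$. Write $\gamma$ for a pair $(i,j)$. The matrix $Q_0=Q(\iota_\gamma o)$ does not depend on $\gamma$. Let $\Gamma$ be the grid in $[0,1]$ with spacing $C_2\kappa^{1/8}$, where $C_2$ is chosen below.

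Fix $a\in\Gamma$. The functions $h/(F_a+\kappa)$ on the unit sphere of $R^7$, with $h$ a quartic form, make up a space of dimension 210. Choose points $w^1,\dots,w^{210}$ maximizing the absolute value of the interpolation determinant. The corresponding Lagrange functions are bounded by one. Hence the matrix
$$N_{\gamma a}=\sum_{t=1}^{210}\frac{Q(\iota_\gamma w^t)}{F_a(w^t)+\kappa}$$
satisfies
$$Q(\iota_\gamma w)\preceq\big(F_a(w)+\kappa|w|^4\big)N_{\gamma a}. \tag{21}$$

For each array $\mathbf a$ with entries in $\Gamma$, apply the accuracy assumption to a fixed multiple of $g_{\mathbf a}$. By (20), we obtain $B_{\mathbf a}\succeq0$ with
$$\operatorname{tr}B_{\mathbf a}Q_0\ge\tfrac12,\qquad\sum_\gamma\operatorname{tr}B_{\mathbf a}N_{\gamma a_\gamma}\le C. \tag{22}$$
There are finitely many arrays. We may therefore add a small multiple of $I$ to every $N_{\gamma a}$, making it invertible while keeping (21) and (22).

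Put $Z_{\gamma a}=Q_0^{1/2}N_{\gamma a}^{-1/2}$. By (21), $\|Z_{\gamma a}\|^2\le2$. For unit vectors $e,e'$, the form
$$h(w)=e^TN_{\gamma a}^{-1/2}\,Q(\iota_\gamma w)\,N_{\gamma b}^{-1/2}e'$$
satisfies the hypothesis of (19), by (21) and the Cauchy–Schwarz inequality. Thus
$$\|Z_{\gamma a}^TZ_{\gamma b}\|\le C\sqrt\kappa\,|a-b|^{-4}\qquad(a\ne b).$$
For large $C_2$, the sum of these bounds over $b\in\Gamma\setminus\{a\}$ is at most one. The block matrix $(Z_{\gamma a}^TZ_{\gamma b})_{a,b}$ then has norm at most three. Equivalently,
$$\sum_{a\in\Gamma}Z_{\gamma a}Z_{\gamma a}^T\preceq3I. \tag{23}$$

5\. Decompose $B_{\mathbf a}$ into positive semidefinite terms of rank one. By (22), one of them gives a vector $e$ with
$$e^TQ_0e=1,\qquad e^TN_{\gamma a_\gamma}e\le C\quad\text{for all }\gamma.$$
The unit vector $e_{\mathbf a}=Q_0^{1/2}e$ is therefore the image, under each $Z_{\gamma a_\gamma}$, of a vector of bounded length.

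Let $\Pi_{\gamma a}$ be the spectral projection of $Z_{\gamma a}Z_{\gamma a}^T$ for eigenvalues at least $c_1$. For a sufficiently small constant $c_1$,
$$|e_{\mathbf a}-\Pi_{\gamma a_\gamma}e_{\mathbf a}|\le C\sqrt{c_1}\le\frac1{2\nu^2}.$$
Let $\Pi_{\mathbf a}$ be the product of the projections $\Pi_{\gamma a_\gamma}$, taken in a fixed order of $\gamma$. Telescoping gives $|e_{\mathbf a}-\Pi_{\mathbf a}e_{\mathbf a}|\le1/2$. So $\Pi_{\mathbf a}$ has Frobenius norm at least $1/2$.

On the other hand, (23) gives $\sum_a\Pi_{\gamma a}\preceq(3/c_1)I$. Summing over one entry of $\mathbf a$ at a time, we find
$$\tfrac14|\Gamma|^{\nu^2}\le\sum_{\mathbf a}\operatorname{tr}\Pi_{\mathbf a}^T\Pi_{\mathbf a}\le(3/c_1)^{\nu^2}r_0.$$
Since $|\Gamma|\ge c\kappa^{-1/8}$, the theorem follows. ∎

**Theorem 6.** *Assume that $Y\subset R^m$ is compact with nonempty interior, $k\ge4$ and $0<\varepsilon\le1$. Then*

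*1. For each fixed integer $\nu\ge1$, every model of $M_k$ of accuracy $\varepsilon$ satisfies*
$$(d+1)(r+1)^{6m/\nu^2}\ge c\,\varepsilon^{-(m/4-6\nu-3)}. \tag{24}$$

*2. $s_k(\varepsilon)\ge c\,\varepsilon^{-m/4+8m^{2/3}}$.*

*3. If $m\ge37$, then $s_k(\varepsilon)\ge c\,\varepsilon^{-(m-36)/(24m+4)}$.*

**Proof**

1\. We may assume $m/4-6\nu-3>0$. Put $p=12\nu+1$, and let $J$ be the largest integer with $2J<m-2p$. Then $(J-4)/2\ge m/4-6\nu-3$, so $5\le J\le m/2$. Theorems 4 and 5 give
$$\varepsilon^{1-4/J}(d+1)^{2/J}\ge c\,(r+1)^{-24/\nu^2}.$$
Raising this to the power $J/2$ proves (24).

2\. Taking $\nu=1$ gives part 3. For part 2, we may assume $m/4>8m^{2/3}$. Take $\nu=\lceil m^{2/3}\rceil$. The exponent obtained for $d+r$ is at least
$$\frac{m/4-6m^{2/3}-9}{1+6m^{-1/3}}\ \ge\ \frac m4-\frac{15}2m^{2/3}-9\ \ge\ \frac m4-8m^{2/3}.\qquad∎$$

**Remark 2.** The bound also applies to reformulations of the outer problem. Take $v(x,y)=\langle x,z(y)\rangle$ with $k=4$ and no constraints (2). Suppose that the truncated epigraph $\{(x,\gamma):|x|\le1,\ T(x)\le\gamma\le1\}$ is approximated within $\varepsilon$ by a set (3) with diagonal blocks of orders $r_i$.

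Apply (11) to the functions $\gamma-\langle x,z(y)\rangle+C\varepsilon$, for $y$ in a finite net. This gives (14), with $A(y)$ now the block-diagonal multiplier and $B$ obtained from a feasible point that approximates $f$. The rest of the proof is unchanged, with $d$ replaced by $\sum_ir_i(r_i+1)/2$. This number of matrix entries therefore obeys the bounds in parts 2 and 3.

**Remark 3.** The proof uses $d$ only to bound the dimension of the span of the entries of $A$, which is also at most $(r+1)^2$. Hence the matrix order alone is at least $c\,\varepsilon^{-m/8+4m^{2/3}}$. We do not determine the best exponent for the order alone, or the best power of the logarithm in (4). The lower bounds concern models fixed in advance, and do not restrict adaptive procedures such as those of [1].

## REFERENCES

1. Yu. Ermoliev, A. Gaivoronski and C. Nedeva, "Stochastic optimization problems with incomplete information on distribution functions", WP-83-113, IIASA, Laxenburg (1983).
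2. D. Bertsimas and I. Popescu, "Optimal inequalities in probability theory: a convex optimization approach", *SIAM J. Optim.* 15 (2005).
3. J.F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions", *Math. Oper. Res.* 28 (2003).
4. E. Delage and Y. Ye, "Distributionally robust optimization under moment uncertainty with application to data-driven problems", *Oper. Res.* 58 (2010).
5. K. Natarajan, C.-P. Teo and Z. Zheng, "Mixed 0-1 linear programs under objective uncertainty: a completely positive representation", *Oper. Res.* 59 (2011).
6. M. Bodirsky, M. Kummer and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields", arXiv:2206.06312.
7. C. Scheiderer, "Spectrahedral shadows", *SIAM J. Appl. Algebra Geom.* 2 (2018).
8. M. Laurent and L. Slot, "An overview of convergence rates for sum of squares hierarchies in polynomial optimization", arXiv:2408.04417.
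9. A. Taveira Blomenhofer et al., "Optimal degree bounds for sum-of-squares representations", arXiv:2610.24638.
10. Y. Zhao and T. Gan, "Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares", arXiv:2610.26976.
11. J.R. Lee, P. Raghavendra and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations", *Proc. 47th ACM STOC* (2015).
12. S. Gharibian, C. Hecht and D. Rudolph, "Semidefinite extension complexity of the separable set, with applications to approximate disentanglers", arXiv:2609.09033.
13. A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone", *Math. Oper. Res.* 26 (2001).
14. Z. Deng, S.-C. Fang, Q. Jin and W. Xing, "Detecting copositivity of a symmetric matrix by an adaptive ellipsoid-based approximation scheme", *European J. Oper. Res.* 229 (2013).
15. C. Fefferman and D.H. Phong, "On positivity of pseudo-differential operators", *Proc. Natl. Acad. Sci. USA* 75 (1978).
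16. J. Gouveia, P.A. Parrilo and R.R. Thomas, "Lifts of convex sets and cone factorizations", *Math. Oper. Res.* 38 (2013).
17. K.J. Falconer, "Continuity properties of k-plane integrals and Besicovitch sets", *Math. Proc. Cambridge Philos. Soc.* 87 (1980).
18. M.-D. Choi and T.-Y. Lam, "Extremal positive semidefinite forms", *Math. Ann.* 231 (1977).
19. A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani, "Dense quantum coding and quantum finite automata", *J. ACM* 49 (2002).
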